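\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of {\sc Bandit Forest}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sc Bandit Forest}, due to F\'eraud, Allesiardo, Urvoy and Cl\'erot, grows a forest of greedy decision trees from bandit feedback. Their main theorem bounds the number of rounds it needs to recover the optimal forest. We give a short, self-contained proof of this theorem, with the same gaps, thresholds and constants. One argument covers both the choice of a variable and the choice of an action, and learning times are added along a single branch. The only results we import are Hoeffding's lemma and Ville's inequality. The proof also gives a smaller bound, in which the leading factor $2^D$ is replaced by the depth $D$.
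\end{abstract}

\section{Introduction}

A system that selects an advertisement or a product sees some information about its user, makes a choice, and learns the outcome of that choice alone. The {\it contextual bandit problem} models this situation (see \cite{LZ07}). Decision trees and {\it random forests} \cite{B01} are natural policies for it, because they can express non-linear rules involving a few variables out of many. Tree-based bandit algorithms have been proposed in \cite{FAUC16,EMOP17,NJAC24}. We study the first of these, {\sc Bandit Forest}, whose guarantee is a bound on the {\it sample complexity}: the number of rounds after which learning is over and its result is correct, with probability at least $1-\delta$.

Let $\A$ be a set of $K\ge2$ actions, let $M\ge 2$ be the number of contextual variables, and let $\delta\in(0,1]$. In round $t$, a pair $({\bf x}_t,{\bf y}_t)\in\{0,1\}^M\times[0,1]^K$ is drawn from a fixed unknown distribution, independently of the past. The player sees the context ${\bf x}_t$, plays an action $k$, and observes only the reward $y_k(t)$.

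The forest has $L$ trees. The tree $\theta$ has depth $D_\theta\geq 1$, and $D=\max_\theta D_\theta$. The randomization of a tree determines which variables are available at each node. It is independent of the data, and we condition on it throughout. We identify a node $c$ with the set of contexts that reach it, and write $P(c)$ for the probability of this set. Internal nodes are called {\it splits}.

\section{Our contribution}

We prove Theorem~3 of \cite{FAUC16}. The only earlier proof we know is the original one. It analyzes variable selection, imports the analysis of action selection from \cite{EMM06}, and sums the resulting costs over all the nodes of a tree. Our proof is simpler in three ways. First, variable selection and action selection are instances of one task, which we analyze once, so no bandit theorem is imported. Second, to show that a task stops we examine a single elimination test. Third, nodes on different branches learn at the same time, so only the costs along one branch are added.

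The argument also settles two points left open in the original. The proof of Lemma~1 of \cite{FAUC16} eliminates a variable once its gap reaches four confidence radii, whereas the intervals used there guarantee this only at eight. The proof of the forest bound does not convert the samples needed at a node into rounds of the game. Our Theorem~\ref{th:task} and Lemma~\ref{lem:wait} supply these steps.

The techniques are classical. The elimination scheme is that of Even-Dar, Mannor and Mansour \cite{EMM06}. Examining one test, at which the threshold has fallen to two thirds of the gap, is a device used by Perchet and Rigollet \cite[proof of Theorem~2.1]{PR13}, who also run successive elimination in the cells of a tree. Lemma~\ref{lem:dev} is a known time-uniform form of Hoeffding's inequality (see \cite{HRMS20}). Lemma~\ref{lem:wait} applies an exponential drift argument in the style of Hajek \cite{H82}. Confidence bounds are used to choose splits under full feedback in \cite{DH00,T22}, and Ville's inequality is used for this purpose in \cite{AMV26}.

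\section{The decision stump}

A decision stump selects a variable, and then an action for each value of that variable. We call either kind of selection a {\it task}.

\subsection{A gentle start}

The following rough count motivates the proof. Take a node of probability $p$ whose best candidate leads the others by $g$. Up to logarithms, it needs $1/g^2$ samples of each action. Every visit to the node advances the round-robin, so a given action comes up at least once every $K/p$ rounds on average. When it comes up, the context falls in the node with probability $p$. The task should therefore be over within about $K/(pg)^2$ rounds. The product $pg$ is the weighted gap used in \cite{FAUC16}.

\subsection{Variable and action selection}

Table~\ref{tab:task} describes the two kinds of task. Each candidate has its own means, and a value $V\in[0,1]$ computed from them. The best candidate is the one of largest value.

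\begin{table}[ht]
\centering
\caption{The task at a node $c$ of the tree $\theta$.}
\label{tab:task}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & at a split & at a leaf\\ \hline
candidates & available variables $i$ & actions $k$\\
means of a candidate & $\E[y_k{\bf 1}_{x_i=v}\mid c]$, \ $k\in\A$, $v\in\{0,1\}$ & $\E[y_k\mid c]$\\
value $V$ & $\sum_{v}\max_k\E[y_k{\bf 1}_{x_i=v}\mid c]$ & $\E[y_k\mid c]$\\
$w$, number of terms in $V$ & $2$ & $1$\\
$R$, bound on the number of means & $2KM$ & $K$\\
$B$, constant in the threshold & $2^D\cdot4KMD_\theta L/\delta\ \ge 32$ & $2^D\cdot 4KL/\delta\ \ge16$
\end{tabular}
\end{table}

A task starts with no data. Its {\it counter} for the action $k$ is the number of rounds since its start in which the context was in $c$ and $k$ was played. Each mean of a surviving candidate is estimated by the average over the corresponding rounds. Substituting these estimates in $V$ gives $\hat V\in[0,w]$.

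Let $n$ be the smallest counter among the actions in use, which are all the actions at a split and the surviving ones at a leaf. Whenever $n$ increases, the task makes a {\it test}. It eliminates every candidate $j$ such that
\begin{equation}\label{eq:test}
\max_{j'\text{ surviving}}\hat V(j')-\hat V(j)\ \ge\ 2w\alpha_n,
\qquad\text{where }\ \alpha_n=\sqrt{\frac{\log(Bn^2)}{2n}} .
\end{equation}
The task runs until one candidate is left, or until the forest discards it at the end of a round. Since $B>e^2$, the radius $\alpha_n$ decreases with $n$.

\begin{remark}
Rule \eqref{eq:test} is the pair of rules (3) and (4) of \cite{FAUC16} with $\epsilon=0$, the case treated by their theorem. Their pseudo-code tests when the action just played is the ``last action'', and it uses the counter of that action. Their text explains this as the moment when every action has been played, and their proof gives all actions a common counter. Below the root the counters may differ, so we read ``last'' as the last action to reach the count $n$. We do not analyze the variant that uses the counter of one fixed action while others lag behind it.
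\end{remark}

Suppose that the best candidate $j^*$ is unique. For $a>0$, call an estimate {\it $a$-misleading} if it belongs to $j^*$ and is too low by at least $a$, or belongs to another candidate and is too high by at least $a$. A value is a sum of $w$ maxima of means. Hence, if no estimate of $j^*$ or of a rival $j$ is $a$-misleading,
\begin{equation}\label{eq:lead}
\hat V(j^*)-\hat V(j)\ >\ V(j^*)-V(j)-2wa .
\end{equation}

\begin{lemma}\label{lem:dev}
Fix a task, $n\ge1$ and $a>0$. The probability that one of its estimates is ever $a$-misleading while based on at least $n$ samples is at most $Re^{-2na^2}$.
\end{lemma}

\subsection{The round-robin}

All tasks share one round-robin. We view it as a pointer that goes cyclically through $\A$, and we use only the following properties. In each round the pointer stays in place or advances by one step. If the context falls in the node of a running task, the action under the pointer is played and the pointer then advances. It does not matter whether the pointer moves in the rounds where the forest votes.

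\begin{lemma}\label{lem:wait}
Fix a task at a node of probability $p>0$ and an integer $m\ge1$, and let $\tau=\lceil 7Km/(6p^2)\rceil$. The probability that the task is still running $\tau$ rounds after its start, with some counter below $m$, is at most $Ke^{-m/81}$.
\end{lemma}

\subsection{Analysis of a task}

\begin{theorem}\label{th:task}
Let $0<\Delta\le1/2$. Consider a task at a node $c$, with at least two candidates, in which the best value exceeds all the others by at least $\Delta/P(c)$. With probability at least $1-4R/(3B)$, the task never eliminates its best candidate, and the number of rounds for which it runs is at most
\[
\frac{95K}{\Delta^2}\log\frac B\Delta .
\]
\end{theorem}

\section{\sc Bandit Forest}

The {\it optimal forest} is built with knowledge of the distribution. Each tree $\theta$ splits recursively on the best available variable, down to depth $D_\theta$, and each leaf holds its best action.

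{\sc Bandit Forest} replaces these choices by tasks, as follows.
\begin{itemize}
\item At time $0$, it starts the task at the root of every tree.
\item When the task at a split of depth less than $D_\theta-1$ has selected its variable, it starts the tasks at the two children.
\item When it starts the task at a split $c$ of depth $D_\theta-1$, it also starts a task at each potential leaf $c\cap\{x_i=v\}$. This task is discarded if the variable $i$ is eliminated.
\item It plays the round-robin if learning is unfinished on the path of ${\bf x}_t$ in some tree. Otherwise it plays the vote of the trees.
\end{itemize}
The pseudo-code of \cite{FAUC16} also runs action selection at the higher splits. Those results are never used, so we omit them.

The {\it weighted gap} of a node $c$ is $P(c)$ times the difference between its two largest values. Let $\Delta_1$ be the smallest weighted gap of a split of the optimal forest, and $\Delta_2$ the smallest weighted gap of one of its leaves. These are the gaps of \cite{FAUC16}. We assume that they are positive, as is needed for the bound to be finite.

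\begin{theorem}\label{th:main}
With probability at least $1-\delta$, {\sc Bandit Forest} has finished learning and equals the optimal forest after at most
\begin{equation}\label{eq:new}
\frac{96KD}{\Delta_1^2}\log\frac{2^D\cdot4KMDL}{\delta\Delta_1}
+\frac{96K}{\Delta_2^2}\log\frac{2^D\cdot4KL}{\delta\Delta_2}
\end{equation}
rounds. This number is at most
\[
t^*=2^D\left(\frac{64K}{\Delta_1^2}\log\frac{4KMDL}{\delta\Delta_1}
+\frac{64K}{\Delta_2^2}\log\frac{4KL}{\delta\Delta_2}\right).
\]
\end{theorem}

The bound $t^*$ is Theorem~3 of \cite{FAUC16}.

\begin{remark}
Deep trees remain exponentially costly, because some leaf has probability at most $2^{-D}$ and so $\Delta_2\le2^{-D}$. The bound \eqref{eq:new} shows that the weighted gaps already account for this cost. Theorem~4 of \cite{FAUC16} states a lower bound of order $2^DK(\Delta_1^{-2}+\Delta_2^{-2})\log(1/\delta)$. On any fixed instance, \eqref{eq:new} is asymptotic to $96K(D\Delta_1^{-2}+\Delta_2^{-2})\log(1/\delta)$ as $\delta\to0$. With weighted gaps, that lower bound therefore cannot hold for all small $\delta$ with a constant independent of $D$.
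\end{remark}

\section{Conclusion}

The guarantee of {\sc Bandit Forest} rests on two facts about a single node: its estimates are rarely misleading, and the round-robin feeds it fast enough. Failure probabilities are added over the whole forest, while learning times are added over one branch. This proves the original bound with its constants, and shows that its leading factor $2^D$ can be lowered to order $D$.

\section{Appendix}

\subsection{Notations and tools}

The constants $w$, $R$ and $B$ of a task are given in Table~\ref{tab:task}, and $\log$ is the natural logarithm. We use two standard facts.
\begin{itemize}
\item {\it Hoeffding's lemma} \cite{H63}: if $Z\in[0,1]$, then $\E\,e^{\lambda(Z-\E Z)}\le e^{\lambda^2/8}$ for every real $\lambda$.
\item {\it Ville's inequality} \cite{V39}: a nonnegative supermartingale started at $1$ ever reaches a level $b>0$ with probability at most $1/b$.
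\end{itemize}

\subsection{Lemma~\ref{lem:dev}}

\begin{proof}
Fix one mean $\mu$, relating to the action $k$. It receives a sample in round $t$ exactly when ${\bf x}_t\in c$, the task is running, its candidate survives, and the pointer is at $k$. The last three conditions depend only on the past. So, given the past and given that a sample is received, this sample lies in $[0,1]$ and has expectation $\mu$.

Let $N$ be the number of samples so far, and $S$ the sum of their deviations from $\mu$, signed so that the misleading direction is positive. By Hoeffding's lemma, $\exp(4aS-2a^2N)$ is a supermartingale started at $1$. If $S\ge aN$ and $N\ge n$, it is at least $e^{2na^2}$. Apply Ville's inequality and sum over the means.
\end{proof}

\subsection{Lemma~\ref{lem:wait}}

\begin{proof}
Condition on the history up to the start of the task, and count rounds from there. Fix an action $k$. Let $N$ be its counter, and let $d\in\{0,\dots,K-1\}$ be the number of steps the pointer needs to reach $k$. Put $\omega=1-p/(7K)$, so that $\omega^K\ge1-p/7\ge 6/7$. Define
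\[
W=(6/7)^N\,\omega^{-d}
\]
while the task is running, and $W=0$ afterwards.

If $d>0$, then $N$ does not change, while $d$ drops by one with probability at least $p$ and otherwise stays the same. If $d=0$, then $N$ increases with probability $p$, so in expectation $W$ is multiplied by at most $(1-p/7)\,\omega^{1-K}\le\omega$. In both cases the expected factor is at most $1-p(1-\omega)=1-p^2/(7K)$. Since $W_0\le7/6$, we get $\E\,W_\tau\le\frac76e^{-m/6}$.

If the task is still running with $N<m$, then $W_\tau\ge(6/7)^{m-1}$. By Markov's inequality this has probability at most $(7/6)^me^{-m/6}\le e^{-m/81}$, because $\log\frac76\le\frac16-\frac1{72}+\frac1{648}=\frac16-\frac1{81}$. Sum over $k$.
\end{proof}

\subsection{Theorem~\ref{th:task}}

\begin{proof}
Put
\[
p=P(c),\qquad g=\Delta/p,\qquad \Lambda=\log(B/\Delta),\qquad m=\lceil81\Lambda/g^2\rceil .
\]
Values lie in $[0,1]$, so $\Delta\le g\le1$ and $p\ge\Delta$. Also $\Lambda\ge\log32>10/3$ and $e^{-\Lambda}\le1/(2B)$.

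Exclude the events of Lemma~\ref{lem:dev} for the pairs $(n,\alpha_n)$ with $n\ge4$ and for the pair $(m,g/12)$, and the event of Lemma~\ref{lem:wait} for $m$. Since $K\le R$, their total probability is at most
\[
\sum_{n\ge4}\frac R{Bn^2}+Re^{-\Lambda}+Ke^{-\Lambda}
\le\frac RB\Big(\frac13+\frac12+\frac12\Big)=\frac{4R}{3B}.
\]

{\it The best candidate survives.} A test with $n\le3$ eliminates nothing, because $\alpha_n>1/2$ and $\hat V\in[0,w]$. In a test with $n\ge4$, inequality \eqref{eq:lead} with $a=\alpha_n$ shows that no rival leads $j^*$ by $2w\alpha_n$.

{\it A test with $n\ge m$ ends the task.} From $m\le82\Lambda/\Delta^2$, $1/\Delta=e^\Lambda/B$ and $\Lambda\le2e^{\Lambda/4}$, we get
\[
Bm^2\le\frac{82^2\Lambda^2e^{4\Lambda}}{B^3}\le\Big(\frac{32}B\Big)^3e^{9\Lambda/2}\le e^{18\Lambda/w^2}.
\]
The last step uses $B\ge32$ if $w=2$, and $(32/B)^3\le8\le e^\Lambda$ if $w=1$. Hence $\alpha_m\le g/(3w)$, and the threshold of the test is at most $2g/3$. By \eqref{eq:lead} with $a=g/12$, the candidate $j^*$ leads every surviving rival by more than $g-wg/6\ge2g/3$. So all rivals are eliminated.

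{\it Such a test comes in time.} If the task were still running after the $\tau$ rounds of Lemma~\ref{lem:wait}, all its counters would be at least $m$, and a test with $n\ge m$ would already have ended it. So it runs for at most
\[
\tau\le\frac{7K}{6}\Big(\frac{81\Lambda}{\Delta^2}+\frac1{p^2}\Big)+1
\le\frac K{\Delta^2}\Big(94.5\,\Lambda+\frac53\Big)\le\frac{95K\Lambda}{\Delta^2}
\]
rounds.
\end{proof}

\subsection{Theorem~\ref{th:main}}

\begin{proof}
We have $\Delta_2\le2^{-D}\le1/2$. At a split $c$, every value lies between $u=\max_k\E[y_k\mid c]$ and $\min(1,2u)$, so $\Delta_1\le1/2$ as well.

Apply Theorem~\ref{th:task} at the nodes of the optimal forest, with $\Delta_1$ at the splits and $\Delta_2$ at the leaves. These nodes are fixed in advance, and there are at most $2^DL$ of each kind. By Table~\ref{tab:task}, the probability of any failure is at most
\[
2^DL\left(\frac{2\delta}{3\cdot2^DL}+\frac{\delta}{3\cdot2^DL}\right)=\delta .
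\]
Suppose there is no failure. By induction on the depth, every task of the optimal forest is started, is not discarded, and selects its best candidate. Each starts no later than the end of its parent's task, and a branch has at most $D$ splits and one leaf. Adding their running times gives \eqref{eq:new}, with $95$ in place of $96$.\footnote{A split with a single available variable has nothing to learn, and is counted here as taking no time. In the pseudo-code of \cite{FAUC16} it waits for one visit before creating its children. Let $\Lambda_2$ be the second logarithm in \eqref{eq:new}. The split has probability at least $\Delta_2$, so the wait exceeds $\lceil\Lambda_2/\Delta_2\rceil$ rounds with probability at most $e^{-\Lambda_2}$, which is less than the share of $\delta$ reserved above for this split. As $2D\le 2^D\le1/\Delta_2$, these waits add at most $\Lambda_2/\Delta_2^2$ rounds to a branch. The constant $96$ covers this.}

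It remains to compare \eqref{eq:new} with $t^*$, term by term. The inequality $96h\log(2^DX)\le64\cdot2^D\log X$ is equivalent to
\[
3h\,(1+D/\log_2X)\le2^{D+1}.
\]
For the first term, $h=D$ and $X=4KMDL/(\delta\Delta_1)\ge32D$. The left side is at most $3.6$ if $D=1$, and at most $D(D+6)/2\le2^{D+1}$ if $D\ge2$. For the second term, $h=1$ and $X=4KL/(\delta\Delta_2)\ge16$, and the left side is at most $3+3D/4\le2^{D+1}$.
\end{proof}

\end{document}
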